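# Dimension Reduction and Model Specification by a Single Set of Weights

Claude

*Autonomous unpublished manuscript*

Multiple-index, partially linear, additive and projection pursuit models all imply that the regression function solves linear differential equations with constant coefficients. We show that all such equations can be estimated from one reweighting of the sample. The weights solve a convex program that involves neither the responses nor the model. Suppose that, on a cube of fixed dimension $p$, the covariate density is bounded above and away from zero and the error variance is bounded. Suppose also that the regression function has Sobolev smoothness $s$ there, and has $O(k^d)$ linearly independent derivatives of order up to $k$. One can take $d$ to be the number of nonlinear indices, and $d=1$ for any finite sum of ridge functions. Within any fixed finite-dimensional family of equations, we estimate those that hold on the cube and select their number consistently. If $d<2s$, the estimator is root-$n$ consistent and asymptotically normal. One further step then attains the efficiency bound for a regularly parametrized model, provided the errors have bounded conditional fourth moments and variance bounded away from zero. The density and the variance function need not be smooth. If $d\ge 2s$, the error is $O_P(n^{-t})$ for every $t<s/d$, and no estimator attains an exponent above $s/d$ uniformly for every $p$.

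KEY WORDS: Balancing weights; Dimension reduction; Minimax rate; Model selection; Projection pursuit; Semiparametric efficiency.

## 1. INTRODUCTION

Consider the regression $Y=M(X)+\varepsilon$, with $X\in\mathbb R^p$ and $E(\varepsilon|X)=0$. Dimension reduction (Cook and Li 2002) looks for a representation

$$\text{Model (A):}\quad M(x)=G_A(B_A^\top x),$$

where $B_A$ has the smallest possible number $d_A$ of columns. Xia (2008) argued that the link function should then be specified further. He studied the separation of a linear component,

$$\text{Model (B):}\quad M(x)=G(B_0^\top x)+\gamma_0^\top x,$$

where $B_0$ has $d_B$ columns. He gave a consistent rule for choosing between (A) and (B), obtained root-$n$ estimators for $d_B\le3$, and closed by pointing to other specifications. A familiar one is projection pursuit (Friedman and Stuetzle 1981),

$$\text{Model (C):}\quad M(x)=\sum_{j=1}^r g_j(\beta_j^\top x)+\gamma^\top x .$$

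Each of these models is usually fitted by its own nonconvex procedure. We ask whether the specification itself can be estimated at the parametric rate, without first committing to a model.

The step from (A) to (B) is a step from first-order to second-order equations. Model (A) says that $\partial_vM=0$ for $v\perp B_A$. Model (B) says that $\nabla\partial_vM=0$ for $v\perp B_0$. In model (C), $q(\partial)M=0$ for every form $q$ of degree at least two that vanishes at the $\beta_j$. Absence of an interaction is the equation $\partial_i\partial_jM=0$. We therefore take as our target the linear equations with constant coefficients that $M$ satisfies.

We work on a cube, rescaled to $Q=(0,1)^p$, and derivatives are distributions on $Q$. All structural statements refer to $M$ on $Q$. Put

$$N_k(M)=\dim\operatorname{span}\{\partial^aM:\ a\in\{0,\dots,k\}^p\}.$$

The *differential dimension* of $M$ is the smallest integer $d\ge1$ with $N_k(M)=O(k^d)$. This is the usual way of measuring dimension by a Hilbert function. Always $d\le p$.

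*Proposition 1.1 (Differential dimension).*

(I) Let $M(x)=\sum_{j=1}^rc_j(x)G_j(B_j^\top x)$ on $Q$, where the $c_j$ are polynomials, the $B_j$ have rank at most $d$, and the $G_j(B_j^\top x)$ are locally integrable. Then $N_k(M)=O(k^d)$.

(II) If $q(\partial)M=0$ on $Q$ for some nonzero polynomial $q$, then $N_k(M)=O(k^{p-1})$.

Thus $d\le\max(d_B,1)$ in model (B). In model (C), $d=1$ however large $r$ and $d_A$ are.

Our main result is that one set of weights estimates all of these structures with exponent $\min(1/2,s/d)$, where $s$ is the Sobolev smoothness of $M$. The covariate density need only be bounded above and away from zero on $Q$, and the error variance bounded. The procedure uses neither $s$ nor $d$. It also benefits from structure that the analyst has not proposed. For example, if $M$ happens to follow model (C) with $s>1/2$, the estimator of the index space in model (A) is root-$n$ consistent for every $d_A$. No better exponent holds in terms of $s$ and $d$ alone, as a lower bound for large $p$ shows.

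Earlier root-$n$ results for index spaces rely on other restrictions. Inverse regression (Li 1991) needs a linearity condition on the design, and Yuan, Xu, Kpotufe, and Hsu (2023) use a known design density. For general designs and twice differentiable links, Hristache, Juditsky, Polzehl, and Spokoiny (2001) cover $d_A\le3$. Dalalyan, Juditsky, and Spokoiny (2008) cover $d_A\le4$, up to logarithms. Xia (2008) assumes four derivatives of the link and two of the density, and notes that higher-order smoothing allows larger $d_B$. Efficient estimators such as those of Luo, Li, and Yin (2014) estimate further conditional moments by smoothing. With no smoothness of the density, our results cover $d_B\le3$ with two derivatives and $d_B\le7$ with four. A different literature estimates $M$ when a differential equation is given; see Doumèche (2026).

Several of our tools are borrowed. Cook and Nachtsheim (1994) reweighted the design for dimension reduction. Our program is of the balancing type studied by Zubizarreta (2015) and Athey, Imbens, and Wager (2018). Hirshberg and Wager (2021) showed that balancing over a prescribed convex Donsker class gives efficient estimators of linear functionals without smoothness of the ideal weights. Moving derivatives onto test functions is standard (Härdle and Stoker 1989; Messenger and Bortz 2021). The filter in Section A.2 is a continuous, multivariate version of the one in Ostrovskii (2024), which continues the work of Juditsky and Nemirovski (2009). The new link is Proposition 5.1: every smooth function of small differential dimension is, after localization, sparse in the ordinary Fourier basis. One list of balance constraints therefore serves all the models at once.

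## 2. INITIAL ESTIMATORS

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Functions on $Q$ are set to zero outside $Q$, and unmarked integrals are over $Q$. For $\nu\in\mathbb Z^p$, let $e_\nu(x)=\exp(2\pi\mathrm i\nu^\top x)$ on $Q$, and put

$$z_\nu(w)=n^{-1}\sum_iw_ie_\nu(X_i)-1(\nu=0),\qquad K=\lfloor n^{1/(4p)}\rfloor,\qquad\lambda=n^{-1/2}\log n .$$

The weights $\hat w$ minimize $\sum_iw_i^2$ subject to

$$0\le w_i\le\log n,\qquad z_\nu(w)=0\ \ (|\nu|_\infty\le K),\qquad|z_\nu(w)|\le\lambda\ \ (K<|\nu|_\infty\le n).\tag{1}$$

If (1) is infeasible, set $\hat w=0$. This is a convex program with $n$ variables and $O(n^p)$ constraints.

Let $\mathcal S$ be the set of infinitely differentiable functions on $\mathbb R^p$ that vanish outside $Q$. For $\varphi\in\mathcal S$, we estimate $\int\varphi M$ by

$$\hat I(\varphi)=n^{-1}\sum_i\hat w_i\varphi(X_i)Y_i .$$

A *family of equations* is a list $A_1(\theta),\dots,A_J(\theta)$ of differential operators with constant coefficients, each linear in $\theta\in\mathbb R^m$. The target is

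$$\mathcal V=\{\theta:\ A_j(\theta)M=0\text{ on }Q\text{ for all }j\},$$

or equivalently the orthogonal projector $P$ onto $\mathcal V$. We use three examples.

- Family (A) is the single operator $\partial_\theta=\theta^\top\nabla$.
- Family (B) is $\partial_1\partial_\theta,\dots,\partial_p\partial_\theta$.
- Family (C) is $\theta^\top\mu(\partial)$, where $\mu$ is the vector of all monomials of a given degree $\bar r\ge2$.

As test functions take

$$\psi_\nu(x)=2^{-|\nu|_\infty}\chi(x)\{\cos(2\pi\nu^\top x)+\sin(2\pi\nu^\top x)\},\qquad\chi(x)=\exp\Big\{-\sum_{j=1}^p\frac1{x_j(1-x_j)}\Big\}.$$

They belong to $\mathcal S$, and $\sum_\nu\|\psi_\nu\|_{C^\kappa}<\infty$ for every $\kappa$. For $u\in L^2(Q)$ and an operator $A$ with formal adjoint $A^*$,

$$Au=0\text{ on }Q\iff\int u\,A^*\psi_\nu=0\text{ for all }\nu.\tag{2}$$

One direction holds because $C_c^\infty(Q)$ is dense in $\mathcal S$ in each $C^\kappa$ norm. For the other, expand $\psi/\chi$ in a Fourier series for $\psi\in C_c^\infty(Q)$.

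Define a matrix $\Phi(x)$, with rows indexed by $(j,\nu)$, through $\Phi(x)\theta=\{A_j(\theta)^*\psi_\nu(x)\}_{j,\nu}$. Let

$$\Gamma=\int M\Phi,\qquad\Omega=\Gamma^\top\Gamma .$$

By (2), $\mathcal V$ is the null space of the $m\times m$ matrix $\Omega$. Let $\hat\Gamma=\hat I(\Phi)$, with the rows $|\nu|_\infty>K$ set to zero, and let $\hat\Omega=\hat\Gamma^\top\hat\Gamma$. The estimator $\hat P$ projects onto the eigenvectors of $\hat\Omega$ that belong to its $m-\hat q$ smallest eigenvalues. The rank $\hat q$ is chosen in Section 4.

## 3. REFINED ESTIMATORS

Once a model is selected, it can be written as

$$A_j(\alpha)M=c_j(\alpha)\text{ on }Q,\qquad j=1,\dots,J,\tag{3}$$

where the $c_j(\alpha)$ are constants and $\alpha$ is a finite-dimensional parameter with true value $\alpha_0$. The dependence on $\alpha$ may now be nonlinear. In model (B), order the coordinates as $x=(x',x'')$ so that $M=G(x'+Bx'')+\gamma^\top x''$. Then $\alpha=(B,\gamma)$, and (3) reads

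$$\nabla_{x''}M-B^\top\nabla_{x'}M=\gamma.\tag{4}$$

Let $\tilde\alpha$ be an initial estimator. Put $\varphi_\alpha=\{A_j(\alpha)^*\psi_\nu\}_{j,\nu}$ and

$$U(\alpha)=\hat I(\varphi_\alpha)-\Big\{c_j(\alpha)\int\psi_\nu\Big\}_{j,\nu}.$$

Let $\hat\varepsilon_i$ be the residuals from the least squares fit, to the observations in $Q$, of a polynomial of degree at most $K$ in each coordinate. Keeping only the rows with $|\nu|_\infty\le K$, compute

$$\hat D=\frac{\partial U(\tilde\alpha)}{\partial\alpha^\top},\qquad\hat S=n^{-1}\sum_i\hat w_i^2\hat\varepsilon_i^2\,\varphi_{\tilde\alpha}(X_i)\varphi_{\tilde\alpha}(X_i)^\top+\frac I{\log n}.$$

The refined estimator is

$$\hat\alpha=\tilde\alpha-(\hat D^\top\hat S^{-1}\hat D)^{-1}\hat D^\top\hat S^{-1}U(\tilde\alpha).$$

This is one step of the regularized method of moments (Carrasco and Florens 2000). It uses the same weights $\hat w$.

## 4. MODEL SELECTION

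For any family, let $\hat q$ be the number of eigenvalues of $\hat\Omega$ above $1/\log n$. Subscripts will indicate the family.

For family (A), $I-P_A$ projects onto the index space, so $\hat q_A$ estimates $d_A$.

For family (B), $\partial_vM$ is constant exactly when $v\in\mathcal V_B$. Put

$$\gamma_0=-P_B\int M\nabla\chi\Big/\int\chi,\qquad\hat\gamma=-\hat P_B\,\hat I(\nabla\chi)\Big/\int\chi .$$

Then $M-\gamma_0^\top x$ is constant along $\mathcal V_B$. Because $Q$ is convex, model (B) holds with $B_0$ spanning $\mathcal V_B^\perp$ and $\gamma_0\perp B_0$, and no smaller nonlinear space is possible. Moreover, $d_A=d_B+1(\gamma_0\ne0)$. We declare a linear component present when $\hat q_A=\hat q_B+1$.

For family (C), $\bar r$ serves as an upper bound on the number of terms. We estimate $r$ by $\hat q_C$. The directions $\pm\hat\beta_j$ are the $\hat q_C$ pairs of local minimizers of $\mu(b)^\top\hat P_C\mu(b)$ on the unit sphere with the smallest values. This last step follows subspace methods for recovering ridge directions (Fornasier, Vybíral, and Daubechies 2021).

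## 5. ASYMPTOTICS

Assumptions (C1)–(C5) are listed in the Appendix. The first three bound the density on $Q$, the error variance, and the smoothness and differential dimension of $M$, all through one constant $L$. The dimension $p$ is fixed.

*Proposition 5.1 (Fourier sparsity).* Suppose (C3) holds and $0<t<s/d$. There are $C$ and $\kappa$, depending only on $(p,s,d,L,t)$, with the following property. For every $\varphi\in\mathcal S$, the moduli $a_1\ge a_2\ge\cdots$ of the Fourier coefficients of $\varphi M$ satisfy

$$\sum_{j>S}a_j^2\le C\|\varphi\|_{C^\kappa}^2S^{-2t}\qquad(S\ge1).$$

In particular, the Fourier series of $\varphi M$ converges absolutely when $s>d/2$. For an unstructured function, Bernstein's classical condition is $s>p/2$.

*Theorem 5.1 (Accuracy of the weights).* Suppose (C1)–(C3) hold and $\varphi\in\mathcal S$. If $d\ge2s$, then $\hat I(\varphi)-\int\varphi M=O_P(n^{-t})$ for every $t<s/d$. If $d<2s$, then

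$$\hat I(\varphi)-\int\varphi M=n^{-1}\sum_{X_i\in Q}\frac{\varphi(X_i)\varepsilon_i}{f(X_i)}+o_P(n^{-1/2}),$$

where $f$ is the covariate density on $Q$.

For a given family, let $\mathcal C(p,s,d,L)$ be the class of laws that satisfy (C1)–(C3) and for which $\Omega$ has no eigenvalue in $(0,1/L)$. Write $\Omega^+$ for the Moore–Penrose inverse and $|\cdot|$ for the operator norm.

*Theorem 5.2 (Estimation and selection of the specification).* Suppose (C1)–(C3) hold, and fix any family of equations.

(I) $\Pr(\hat q=\operatorname{rank}\Omega)\to1$.

(II) If $d\ge2s$, then $|\hat P-P|=O_P(n^{-t})$ for every $t<s/d$.

(III) If $d<2s$, then $|\hat P-P|=O_P(n^{-1/2})$. With $H(x)=\Omega^+\Gamma^\top\Phi(x)P$,

$$\sqrt n(\hat P-P)=-n^{-1/2}\sum_{X_i\in Q}\{H(X_i)+H(X_i)^\top\}\frac{\varepsilon_i}{f(X_i)}+o_P(1),$$

which has a centered, possibly singular, normal limit.

Statement (I) and the $O_P$ bounds hold uniformly over $\mathcal C(p,s,d,L)$.

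*Theorem 5.3 (Efficiency).* Suppose (C1)–(C5) hold and $d<2s$. With $\mathcal I$ as in (C5),

$$\sqrt n(\hat\alpha-\alpha_0)\xrightarrow{D}\mathrm N(0,\mathcal I^{-1}),\qquad\hat D^\top\hat S^{-1}\hat D\xrightarrow{P}\mathcal I .$$

*Remark 5.1.* In the notation of (C5), call model (3) regularly parametrized if its tangent directions for $M$ are $a^\top\dot M+v$ with $v\in V$. Then $\mathcal I^{-1}$ is the efficiency bound of semiparametric regression (Chamberlain 1992) for the model that imposes only (3). It is attained although $f$ and the variance function are merely measurable.

*Corollary 5.1 (Index models).* Suppose (C1)–(C3) hold.

(I) If $d<2s$, then $\hat P_A$, $\hat P_B$ and $\hat\gamma$ are jointly asymptotically normal at the root-$n$ rate. One can always take $d=\max(d_B,1)$. If also $s\ge1$ and (C4) holds, then Theorem 5.3 applies to (4), with $\tilde\alpha$ computed from $(\hat P_B,\hat\gamma)$.

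(II) Let model (C) hold with $r\le\bar r$ and pairwise nonparallel unit vectors $\beta_j$. Let each $g_j$ be locally integrable and not a polynomial on $\beta_j^\top Q$. If $s>1/2$, then $\Pr(\hat q_C=r)\to1$. Up to order and sign, the $\hat\beta_j$ are jointly asymptotically normal at the root-$n$ rate. The number $r$ may exceed $p$.

*Theorem 5.4 (Lower bound).* Let $s>0$, let $d\ge1$ be an integer, and let $t>s/d$. There exist $p$ and $L$ such that, for family (A) and every sequence of estimators $\tilde P$,

$$\liminf_{n\to\infty}\ \sup_{\mathcal C(p,s,d,L)}\Pr(|\tilde P-P_A|>n^{-t})\ge\tfrac12 .$$

The same bound holds for estimators of $\gamma_0$.

*Remark 5.2.* Parametric submodels exclude exponents above $1/2$. Hence $\min(1/2,s/d)$ is the best exponent that depends only on $s$ and $d$. In particular, whenever $d>2s$, uniform root-$n$ estimation fails for some $p$. The theorem does not assert that this exponent is optimal for each $p$ or for each individual model.

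## 6. CONCLUSION

Separating a linear component lowers the nonparametric dimension by one. The differential dimension records the corresponding gain from all linear equations with constant coefficients. Under (C1)–(C3), this gain can be obtained before the equations are known, and the equations can then be estimated from an eigenvalue decomposition.

Two questions remain open here: whether the root-$n$ rate holds at $d=2s$, and what the best exponent is for a given small $p$. The results are asymptotic, and we have not carried out a numerical study. Program (1) has polynomial size for fixed $p$, but is too large to solve directly unless $p$ is small.

## APPENDIX: ASSUMPTIONS AND PROOFS

(C1) (Design) The law of $X$ has a density $f$ on $Q$, with $1/L\le f\le L$. It is arbitrary outside $Q$.

(C2) (Errors) $\sigma^2(x)=E(\varepsilon^2|X=x)\le L$ on $Q$.

(C3) (Regression function) For some $s>0$ and integer $d\ge1$, $\|M\|_{H^s(Q)}\le L$ and $N_k(M)\le Lk^d$ for all $k\ge1$.

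(C4) (Further moments) $\sigma^2(x)\ge1/L$ and $E(\varepsilon^4|X=x)\le L$ on $Q$.

(C5) (Parametrization) Equations (3) hold at $\alpha_0$, and $\tilde\alpha-\alpha_0=O_P(n^{-1/2})$. The operators have bounded order, and their constant coefficients and the $c_j$ are twice continuously differentiable in $\alpha$. There is a vector $\dot M$ of functions in $L^2(Q)$ such that, at $\alpha_0$,

$$\frac{\partial A_j}{\partial\alpha_l}M+A_j\dot M_l=\frac{\partial c_j}{\partial\alpha_l}\qquad\text{for all }j,l.$$

Let $V=\{u\in L^2(Q):A_j(\alpha_0)u=0\text{ for all }j\}$. Let $R$ be the residual of $\dot M$ after projection onto $V$ with weight $f/\sigma^2$. The matrix $\mathcal I=\int RR^\top f/\sigma^2$ is nonsingular.

Write $\|\cdot\|$ for the $L^2(Q)$ norm and $\|\cdot\|_n$ for the empirical $L^2$ norm. Constants $C$ and $c>0$ may change from line to line, and auxiliary symbols are local to each proof.

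We use two standard facts. First, some polynomial $g$ of degree at most $k$ in each coordinate satisfies

$$\|M-g\|\le Ck^{-s}\|M\|_{H^s(Q)}\tag{A.1}$$

(Canuto and Quarteroni 1982). Second, for $\varphi\in\mathcal S$, the periodic extension of $F=\varphi M$ lies in $H^s$. For an integer $\kappa\ge s$, its Fourier coefficients satisfy

$$\sum_{|\nu|_\infty>k}|F_\nu|^2\le Ck^{-2s}\|\varphi\|_{C^\kappa}^2\|M\|_{H^s(Q)}^2.\tag{A.2}$$

### A.1 Proof of Proposition 1.1

(I) The derivatives of $G_j(B_j^\top x)$ in directions orthogonal to $B_j$ vanish. Its derivatives of total order at most $pk$ therefore span a space of dimension at most $\binom{pk+d}d$. By the Leibniz rule, multiplication by $c_j$ enlarges this bound by a constant factor. Sum over $j$.

(II) The number $N_k(M)$ is the codimension of the annihilating polynomials among those of degree at most $k$ in each coordinate. Multiples of $q$ annihilate $M$, so $N_k(M)\le(k+1)^p-(k+1-\deg q)^p$ for $k\ge\deg q$. ∎

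### A.2 Proof of Proposition 5.1

Let $0<h<1$ and $Q_h=(0,h)^p$. Let $\mathcal P\subset L^2(Q_h)$ consist of the polynomials of degree at most $2k+1$ in each coordinate.

*Lemma A.1.* There is a subspace $E\subset\mathcal P$ of dimension at most $2^pN_k(M)$ that contains the projection of $M(y+\cdot)$ onto $\mathcal P$ for every $y\in(0,1-h)^p$.

*Proof.* In one variable, let $\omega_0(x)=x^k(h-x)^k$ and $\omega_1(x)=x\omega_0(x)$. Let $q_0,q_1$ be nonzero polynomials of degrees $i,j\le k$. The function $q_0(\partial)\omega_0$ vanishes to exact order $k-i$ at both endpoints. The function $q_1(\partial)\omega_1$ vanishes to exact order $k+1-j$ at $0$ and $k-j$ at $h$. They are therefore nonzero and cannot cancel. Hence the $2k+2$ derivatives of $\omega_0,\omega_1$ of order at most $k$ form a basis of the polynomials of degree at most $2k+1$.

Take tensor products, with $\omega_a(x)=\prod_j\omega_{a_j}(x_j)$. Every element of $\mathcal P$ has a unique expression

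$$\sum_{a\in\{0,1\}^p}q_a(-\partial)\omega_a ,$$

where each $q_a$ has degree at most $k$ in each coordinate.

Extended by zero, $\omega_a$ has square-integrable weak derivatives of order up to $k$ in each coordinate. The closure of $y+Q_h$ lies in $Q$. If $q_a(\partial)M=0$ on $Q$, mollifying $\omega_a$ thus gives

$$\int_{Q_h}M(y+x)\,q_a(-\partial)\omega_a(x)\,dx=0 .$$

The elements of $\mathcal P$ for which every $q_a$ annihilates $M$ form a subspace of codimension $2^pN_k(M)$. Let $E$ be its orthogonal complement in $\mathcal P$. ∎

Now let $\ell\ge3$ be an integer and $h=\ell^{-2}$. Let $\Pi$ be the projector of $L^2(Q_h)$ onto $E$. For periodic $u$, define

$$Tu(x)=h^{-p}\int_{Q_h}\{\Pi\,u(x-z+\cdot)\}(z)\,dz .$$

This is convolution with a kernel supported in $[-h,h]^p$. Its Fourier multipliers are $\tau_\nu=h^{-p}\|\Pi e_\nu\|^2_{L^2(Q_h)}$. Applying Parseval's identity to an orthonormal basis of $E$, extended by zero, we get

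$$0\le\tau_\nu\le1,\qquad\sum_\nu\tau_\nu=h^{-p}\dim E\le C\ell^{2p}k^d.\tag{A.3}$$

Extend $M$ periodically and take $g$ from (A.1). By Lemma A.1, $\Pi M(y+\cdot)$ is the best approximation to $M(y+\cdot)$ from $\mathcal P$. It is thus at least as close as $g(y+\cdot)$. Jensen's inequality and the substitution $y=x-z$ give

$$\int_{(h,1-h)^p}|M-TM|^2\le h^{-p}\int_{(0,1-h)^p}\|(M-g)(y+\cdot)\|^2_{L^2(Q_h)}\,dy\le Ck^{-2s}.$$

Write $M-T^\ell M=\sum_{j<\ell}T^j(M-TM)$. On $Q'=(1/\ell,1-1/\ell)^p$, each term uses only values of $M-TM$ in $(h,1-h)^p$. Since $T$ is a contraction,

$$\|M-T^\ell M\|_{L^2(Q')}\le C\ell k^{-s}.$$

Let $v$ be the part of $T^\ell M$ at the frequencies with $\tau_\nu>1/2$. By (A.3), it has at most $C\ell^{2p}k^d$ frequencies. Also $\|v\|\le\|M\|$ and $\|T^\ell M-v\|\le2^{-\ell}\|M\|$.

Take $\kappa>p$ and normalize $\|\varphi\|_{C^\kappa}=1$. All derivatives of $\varphi$ vanish on the boundary of $Q$, so $|\varphi|\le C\ell^{-\kappa}$ on $Q\setminus Q'$. The Fourier partial sum $\varphi_\ell$ over $|\nu|_\infty\le\ell$ satisfies $\|\varphi-\varphi_\ell\|_\infty\le C\ell^{p-\kappa}$. Consequently

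$$\|\varphi M-\varphi_\ell v\|\le C(\ell k^{-s}+2^{-\ell}+\ell^{p-\kappa}),$$

and $\varphi_\ell v$ has at most $C\ell^{3p}k^d$ frequencies.

Choose $\eta>0$ with $(s-\eta)/(d+3p\eta)\ge t$. Take $\ell=\lceil k^\eta\rceil+2$ and $\kappa\ge\max(s,p+s/\eta)$. For every $k$, we have approximated $\varphi M$ within $Ck^{\eta-s}$ using at most $Ck^{d+3p\eta}$ frequencies. The proposition follows. ∎

### A.3 Proof of Theorem 5.1

Let $w_i^0=1/f(X_i)$ for $X_i\in Q$, and $w_i^0=0$ otherwise. Let $\mathcal E_n$ be the event that $|z_\nu(w^0)|\le\lambda/2$ for all $|\nu|_\infty\le2n$. Each $z_\nu(w^0)$ has mean zero, so Hoeffding's inequality gives

$$\Pr(\mathcal E_n^c)\le4(4n+1)^p\exp\{-(\log n)^2/(16L^2)\}\to0 .$$

*Lemma A.2.* For $n\ge n_0(p,L)$, on $\mathcal E_n$, the constraints (1) are feasible and $\|\hat w\|_n\le2L$. Moreover, $\|\hat w-w^0\|_n\to0$ in probability.

*Proof.* Put $\delta=(2K+1)^p\lambda\to0$, and suppose $\delta\le1$. Try $w_i=w_i^0\{1-b(X_i)\}$ with $b=\sum_{|\xi|_\infty\le K}b_\xi e_\xi$. The equality constraints become

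$$b_{-\nu}+\sum_\xi b_\xi z_{\nu+\xi}(w^0)=z_\nu(w^0),\qquad|\nu|_\infty\le K .$$

The sum defines an operator of $\ell^1$ norm at most $\delta/2$. There is thus a unique solution, and $\sum|b_\xi|\le\delta$. By uniqueness and conjugate symmetry, $b$ is real. For $K<|\nu|_\infty\le n$ we have $|z_\nu(w)|\le(1+\delta)\lambda/2\le\lambda$. Also $0\le w_i\le2L\le\log n$. Hence $w$ is feasible, and

$$\|\hat w\|_n\le(1+\delta)\|w^0\|_n\le2L.$$

By the law of large numbers, $\|w^0\|_n^2\to\int1/f$. For a fixed trigonometric polynomial $u$, the constraints give $n^{-1}\sum\hat w_iu(X_i)=\int u$ for large $n$. Approximating $1/f$ by $u$ in $L^2$ and using the Cauchy–Schwarz inequality gives $n^{-1}\sum\hat w_iw_i^0\to\int1/f$. Expanding $\|\hat w-w^0\|_n^2$ finishes the proof. ∎

Normalize $\|\varphi\|_{C^\kappa}=1$, put $F=\varphi M$, and write

$$\hat I(\varphi)-\int F=n^{-1}\sum_i\hat w_i\varphi(X_i)\varepsilon_i+b_n,\qquad b_n=n^{-1}\sum_i\hat w_iF(X_i)-\int F.\tag{A.4}$$

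Let $u=\sum_{|\nu|_\infty\le n}u_\nu e_\nu$ be nonrandom. On $\mathcal E_n$,

$$|b_n|\le\lambda\sum_{|\nu|_\infty>K}|u_\nu|+2L\|F-u\|_n+\|F-u\|,$$

and $E\|F-u\|_n\le L^{1/2}\|F-u\|$. Proposition 5.1 gives $a_j\le Cj^{-t'-1/2}$ for any fixed $t'\in(0,s/d)$.

Suppose $d\ge2s$, and take $t<t'<s/d\le1/2$. Let $u$ retain those of the $n$ largest coefficients of $F$ that have $|\nu|_\infty\le n$. Then $\sum|u_\nu|\le Cn^{1/2-t'}$. Proposition 5.1 and (A.2) give $\|F-u\|\le C(n^{-t'}+n^{-s})$.

Suppose $d<2s$, and take $1/2<t'<s/d$. Let $u$ retain all coefficients with $|\nu|_\infty\le n$. Then $\|F-u\|\le Cn^{-s}$, and $s>1/2$. Separating the $S=\lceil K^s\rceil$ largest coefficients from the others, and using (A.2), we get

$$\sum_{|\nu|_\infty>K}|F_\nu|\le CS^{1/2}K^{-s}+CS^{1/2-t'}\le Cn^{-c}.$$

For general $\varphi\in\mathcal S$, we have shown that

$$E\{|b_n|1(\mathcal E_n)\}\le C\|\varphi\|_{C^\kappa}\times\begin{cases}n^{-t},&d\ge2s,\\ n^{-1/2-c},&d<2s.\end{cases}\tag{A.5}$$

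The weights depend only on the covariates. Given the covariates, on $\mathcal E_n$, the noise term in (A.4) has variance at most $C\|\varphi\|_\infty^2/n$. Replacing $\hat w$ by $w^0$ changes it by a term with conditional variance at most $L\|\varphi\|_\infty^2\|\hat w-w^0\|_n^2/n=o_P(1/n)$. ∎

### A.4 Proof of Theorem 5.2

The $C^\kappa$ norms of the entries of $\Phi$ are summable. The rows with $|\nu|_\infty>K$ contribute less than any power of $1/n$. We may therefore sum (A.5) and the noise bounds over the entries.

In Hilbert–Schmidt norm, $\Delta=\hat\Gamma-\Gamma$ is thus $O_P(n^{-t})$ if $d\ge2s$ and $O_P(n^{-1/2})$ if $d<2s$, uniformly under (C1)–(C3). In the second case, for each fixed law,

$$\Delta=n^{-1}\sum_iw_i^0\varepsilon_i\Phi(X_i)+o_P(n^{-1/2}).$$

We have $\hat\Omega-\Omega=\Gamma^\top\Delta+\Delta^\top\Gamma+\Delta^\top\Delta$, so Weyl's inequality proves (I). Since $\Gamma P=0$, the first-order expansion of the spectral projector is

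$$\hat P-P=-\Omega^+\Gamma^\top\Delta P-(\Omega^+\Gamma^\top\Delta P)^\top+O(|\Delta|^2).$$

The constant is uniform when the nonzero eigenvalues of $\Omega$ are at least $1/L$. This proves (II) and (III). ∎

### A.5 Proof of Theorem 5.3

Call a term *negligible* if it is $O_P(n^{-c})$ for some $c>0$. Pad truncated vectors with zeros and regard them as elements of $\ell^2$. Truncation errors are smaller than any power of $1/n$. Write $\varphi=\varphi_{\alpha_0}$, $\sigma_i=\sigma(X_i)$, and

$$D=-\int\varphi\dot M^\top,\qquad S_n=n^{-1}\sum_i\hat w_i^2\sigma_i^2\varphi(X_i)\varphi(X_i)^\top,$$

$$W=(S_n+I/\log n)^{-1},\qquad\mathcal I_n=D^\top WD .$$

*Step 1: Linearization.* By (A.4) and (A.5), $\sqrt nU(\alpha_0)-n^{-1/2}\sum\hat w_i\varphi(X_i)\varepsilon_i$ is negligible. By the same bounds and (C5), so is $\hat D-D$. Taylor's formula gives $U(\tilde\alpha)=U(\alpha_0)+\hat D(\tilde\alpha-\alpha_0)+O_P(1/n)$.

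The residuals come from an orthogonal projection. By (A.1) and (C2),

$$n^{-1}\sum_{X_i\in Q}(\hat\varepsilon_i-\varepsilon_i)^2=O_P(K^{-2s}+K^p/n).$$

Together with $\hat w_i\le\log n$ and (C4), this shows that $\hat S-W^{-1}$ is negligible. Both $\hat S^{-1}$ and $W$ have norm at most $\log n$, so $\hat S^{-1}-W$ is negligible too.

*Step 2: A bound on the variance.* By Lemma A.2, $S_n\to S=\int\varphi\varphi^\top\sigma^2/f$ in operator norm, in probability. For $\rho>0$ and a vector $a$,

$$a^\top D^\top(S+\rho I)^{-1}Da=\sup_{y\in\ell^2}\Big\{2\int(y^\top\varphi)(a^\top\dot M)-\int(y^\top\varphi)^2\frac{\sigma^2}f-\rho|y|^2\Big\}.$$

By (2), the functions $y^\top\varphi$ are dense in the orthogonal complement $V^\perp$ of $V$ in $L^2(Q)$. For them, $\dot M$ may be replaced by $R$. As $\rho\downarrow0$, the right side increases to the supremum over $V^\perp$. That supremum is attained at $fa^\top R/\sigma^2$ and equals $a^\top\mathcal Ia$.

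For each fixed $\rho$ we eventually have $W\ge(S_n+\rho I)^{-1}$. Hence $\mathcal I_n\ge\mathcal I-o_P(1)$. Step 1 now gives

$$\sqrt n(\hat\alpha-\alpha_0)=n^{-1/2}\sum_ia_i\varepsilon_i+o_P(1),\qquad a_i=\hat w_ig_n(X_i),\qquad g_n=-\mathcal I_n^{-1}D^\top W\varphi .$$

The $a_i$ depend only on the covariates, and

$$\int g_nR^\top=I,\qquad n^{-1}\sum_i\sigma_i^2a_ia_i^\top\le\mathcal I_n^{-1}\le\mathcal I^{-1}+o_P(1).\tag{A.6}$$

In particular, $\|a\|_n=O_P(1)$ by (C4).

*Step 3: The limit.* Every $C^\kappa$ norm of $g_n$ is $O_P(\log n)$. Let $F$ be $|g_n|^2$, or an entry of $g_nu^\top$ for a fixed vector $u$ of trigonometric polynomials. The equality constraints in (1) give, on $\mathcal E_n$,

$$\Big|n^{-1}\sum_i\hat w_iF(X_i)-\int F\Big|\le2\sum_{|\nu|_\infty>K}|F_\nu|=o_P(1).$$

The first choice of $F$ yields $\|g_n\|^2\le\|a\|_n\|g_n\|_n+o_P(1)$. The sample mean of $\varphi\varphi^\top$ is within $O_P(n^{-1/2})$ of its expectation, so $\|g_n\|_n^2\le L\|g_n\|^2+o_P(1)$. Thus $\|g_n\|=O_P(1)$.

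The second choice and (A.6) then yield

$$\Big|n^{-1}\sum_ia_iR(X_i)^\top-I\Big|\le\|a\|_n\|R-u\|_n+\|g_n\|\,\|R-u\|+o_P(1).$$

Since $u$ is arbitrary, the left side is $o_P(1)$.

Put $a_i^*=\mathcal I^{-1}R(X_i)/\sigma_i^2$ for $X_i\in Q$, and $a_i^*=0$ otherwise. Expanding the square and using (A.6),

$$n^{-1}\sum_i\sigma_i^2|a_i-a_i^*|^2\le\operatorname{tr}\mathcal I^{-1}-2\operatorname{tr}\mathcal I^{-1}+\operatorname{tr}\mathcal I^{-1}+o_P(1)=o_P(1).$$

So $\sqrt n(\hat\alpha-\alpha_0)=n^{-1/2}\sum a_i^*\varepsilon_i+o_P(1)$, and the central limit theorem applies. The matrix $n^{-1}\sum\sigma_i^2a_ia_i^\top$ now tends to $\mathcal I^{-1}$. By (A.6), $\mathcal I_n\to\mathcal I$, which gives the second assertion. ∎

### A.6 Proof of Corollary 5.1

(I) Joint normality follows from the expansions in Theorems 5.1 and 5.2, and the bound on $d$ from Proposition 1.1. The parameter $\alpha$ is a smooth function of $(P_B,\gamma_0)$, so $\tilde\alpha$ is root-$n$ consistent.

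It remains to check the rest of (C5) for (4). In the direction $(\dot B,\dot\gamma)$, take

$$\dot M=(\dot B^\top\nabla_{x'}M+\dot\gamma)^\top x''.$$

This is square integrable because $s\ge1$. It solves the linearized equations because $\nabla_{x'}M$ is a function of $x'+Bx''$. The same calculation shows that it lies in $V$ only if $\dot B^\top\nabla_{x'}M+\dot\gamma=0$. Minimality of $d_B$ then forces $\dot B=0$, and hence $\dot\gamma=0$. Thus $\mathcal I$ is nonsingular.

(II) Here we may take $d=1$. For a form $q$ of degree $\bar r$,

$$q(\partial)M=\sum_jq(\beta_j)\,g_j^{(\bar r)}(\beta_j^\top x).$$

Fix $j$. For $i\ne j$, choose $v_i\perp\beta_i$ with $v_i^\top\beta_j\ne0$, and put $q_j(x)=\prod_{i\ne j}v_i^\top x$. Applying $q_j(\partial)$ removes all terms except the $j$th. As $g_j$ is not a polynomial, $\mathcal V_C$ consists exactly of the forms that vanish at every $\beta_j$. The forms $(\beta_j^\top x)^{\bar r-r+1}q_j(x)$ show that these $r$ conditions are independent. Thus $\operatorname{rank}\Omega=r$.

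Consider $|P_C\mu(b)|^2$ on the unit sphere. It vanishes only at the $\pm\beta_j$, because at any other point some product of linear forms in $\mathcal V_C$ is nonzero. For $0\ne v\perp\beta_j$, the form $(v^\top x)(\beta_j^\top x)^{\bar r-r}q_j(x)$ lies in $\mathcal V_C$ and has nonzero derivative along $v$ at $\beta_j$. The zeros are therefore nondegenerate minima.

By the implicit function theorem and compactness, the $2r$ lowest local minimizers are smooth functions of $\hat P_C$ near $P_C$. Theorem 5.2 and the delta method finish the proof. ∎

### A.7 Proof of Theorem 5.4

We construct two mixtures of laws in which the design is correlated with the regression function. Lower bounds based on such mixtures go back at least to Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009). For the effect of a rough design on a different problem, see Aronow and Lopatto (2026).

Choose integers $r\ge2$ and $q$ with $(s/d)(1+2/r)+6r/q<t$. Let $p=d+q+2$, and write $x=(u,v,z',z)$ with $u\in(0,1)^d$ and $v\in(0,1)^q$. Put

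$$T=\lceil n^{6/q}\rceil,\qquad h=n^{-(1+2/r)/d}.$$

Constants below depend only on $(s,d,r,q)$.

*Step 1: Interpolation.* Let $\varkappa(v)$ be the average of the cosines of the $q$ coordinates of $v$. For $v,v'\in(0,1)^q$, we have $0\le\varkappa(v-v')\le1-|v-v'|^2/(3q)$. For independent uniform $v,v'$, it follows that

$$E\,\varkappa(v-v')^T\le CT^{-q/2}\le Cn^{-3}.\tag{A.7}$$

Let $\mathcal G$ be the span of $\cos(\omega^\top v)$ and $\sin(\omega^\top v)$ over $\omega\in\mathbb Z^q$ with $|\omega|_\infty\le r$. Identify it with $\mathbb R^D$ through a basis. For $k\le r$ points $x_1,\dots,x_k$, define $m_k\in\mathcal G$ by

$$m_k(v)=\sum_{i\le k}z_i\prod_{j\ne i}\Big[\{1-\varkappa(v-v_j)\}\sum_{l=0}^{T-1}\varkappa(v_i-v_j)^l\Big].$$

It is symmetric in the points. Since $m_k(v_i)=z_i\prod_{j\ne i}\{1-\varkappa(v_i-v_j)^T\}$,

$$|m_k(v_i)-z_i|\le\sum_{j\ne i}\varkappa(v_i-v_j)^T.\tag{A.8}$$

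For a function $H$ of $k$ points, let $\|H\|_\pi$ be the infimum of $\sum_l\prod_i\|\phi_{li}\|_\infty$ over finite expansions $H=\sum_l\prod_i\phi_{li}(x_i)$ with measurable factors. This norm is submultiplicative. Each power of $\varkappa(v_i-v_j)$ is a convex combination of functions $\cos\{\omega^\top(v_i-v_j)\}$, and so has norm at most $2$. Each coordinate of $m_k$ therefore has norm at most $CT^r$.

*Step 2: Representation by signed measures.* Let $H_0,\dots,H_r$ be symmetric functions of $0,\dots,r$ points, with finite norms. We claim that there is a finitely supported signed measure $\rho$ on functions $\phi:Q\to[1,2]$, of total variation at most $C\sum_k\|H_k\|_\pi$, such that

$$\int\prod_{i\le k}\phi(x_i)\,d\rho(\phi)=H_k(x_1,\dots,x_k),\qquad0\le k\le r.$$

By polarization and linearity, it suffices to treat $H_k=\prod_i\phi_0(x_i)$, with $|\phi_0|\le1$, for one $k$, the other $H_{k'}$ being zero. Take $\phi=a+b\phi_0$ with $(a,b)\in[5/4,7/4]\times[0,1/4]$. For polynomials in $(a,b)$ of degree at most $r$, the coefficient of $a^0b^k$ is a fixed linear combination of values at finitely many points of this rectangle. Applied to $\prod_{i\le k'}\{a+b\phi_0(x_i)\}$, this combination gives $H_k$ if $k'=k$, and zero otherwise. This proves the claim.

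*Step 3: Two priors.* Let $\mathcal G_0=\{0,\dots,r\}^D$, with Lagrange polynomials $\ell_g$, $g\in\mathcal G_0$. Every polynomial $\Psi$ of degree at most $r$ on $\mathcal G$ equals $\sum_g\Psi(g)\ell_g$.

An *atom* is a pair $(\phi,g)$ with $\phi:Q\to[1,2]$ and $g\in\mathcal G_0$. Let $\delta=cT^{-r}$. For an atom $(\phi,g)$ and each $g'\in\mathcal G_0$, apply Step 2 to

$$H_k=\{\ell_{g'}(g-\delta m_k)-\ell_{g'}(g)\}\prod_{i\le k}\phi(x_i).$$

These functions have norm at most $C\delta T^r$. Attach $g'$ to the resulting measure, and sum over $g'$. For small $c$, we obtain a finitely supported signed kernel $\mathcal K$ on atoms, of total variation at most $1/2$, such that

$$\int\Psi(g')\prod_{i\le k}\phi'(x_i)\,\mathcal K\{(\phi,g),d(\phi',g')\}=\{\Psi(g-\delta m_k)-\Psi(g)\}\prod_{i\le k}\phi(x_i).$$

Fix an atom $a_0$. Let $\pi_0$ be the discrete probability measure proportional to $\sum_{j\ge0}|\mathcal K|^j(a_0,\cdot)$, where $|\mathcal K|$ is the absolute value of the kernel. Then $\pi_0|\mathcal K|\le\pi_0$, so $\pi_1=\pi_0+\pi_0\mathcal K$ is nonnegative. For all $k\le r$, all points, and all $\Psi$ of degree at most $r$,

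$$\int\Psi(g)\prod_{i\le k}\phi(x_i)\,d\pi_1=\int\Psi(g-\delta m_k)\prod_{i\le k}\phi(x_i)\,d\pi_0.\tag{A.9}$$

Taking $k=0$ and $\Psi=1$ shows that $\pi_1$ is a probability measure.

*Step 4: The hypotheses.* Take a nonnegative $\zeta\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. For $b\in\mathbb Z^d$, let $\zeta_b(u)=\zeta(u/h-b)$ and $U_b=hb+(-h,h)^d$. Under hypothesis $\iota\in\{0,1\}$, draw atoms $(\phi_b,g_b)$ independently from $\pi_\iota$. Set

$$\tilde f(x)=\prod_{b:\,u\in U_b}\phi_b(x),\qquad M(x)=M_0(x)+h^s\sum_b\zeta_b(u)\{g_b(v)+\iota\delta z\},$$

where $M_0=(z'+|u|^2+|v|^2)/(2p)$. Let $X$ have density $\tilde f/\int\tilde f$ on $Q$. Let $Y\in\{-1,1\}$ have conditional mean $M(X)$, which is possible for large $n$.

We have $1\le\tilde f\le\Lambda=2^{2^d}$, so (C1) and (C2) hold. The $H^j$ norm of $\sum_b\zeta_bg_b$ is at most $C_jh^{-j}$ for each integer $j$. Interpolation gives $\|M\|_{H^s}\le C$. The space $\mathcal G$ is finite dimensional and closed under differentiation, so $N_k(M)\le Ck^d$.

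For $M_0$, the space $\mathcal V_A$ is the $z$ axis and $\mathcal V_B$ is the $(z',z)$ plane. As $\|M-M_0\|\le Ch^s$, the corresponding matrices $\Omega$ for $M$ keep $p-1$ and $p-2$ eigenvalues bounded away from zero. On the other hand, $M$ depends on $(z',z)$ only through the term $z'/(2p)+\iota\delta h^sz$. This determines $P_A$ and $\gamma_0$.

All these laws thus lie in $\mathcal C(p,s,d,L)$ for a fixed $L$. The targets $P_A$ and $\gamma_0$ depend only on $\iota$. Their two values are at least $c\delta h^s$ apart, which exceeds $2n^{-t}$ for large $n$.

*Step 5: The mixtures are indistinguishable.* Draw $n'=2\Lambda n$ uniform points $x_i$ in $Q$. Retain each with probability $\tilde f(x_i)/\Lambda$, and draw a response for each retained point. With probability tending to one, at least $n$ points are retained, and the first $n$ give the required sample. It suffices to compare the two hypotheses in this larger experiment.

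The probability that some $U_b$ contains more than $r$ of the $u_i$ is at most $Ch^{-d}(nh^d)^{r+1}=C/n$. Condition on points for which this does not happen. Switch the blocks $b$ from $\iota=0$ to $\iota=1$ one at a time, conditioning on the atoms of the other blocks. Only the outcomes at points with $u_i\in U_b$ are affected.

Consider the probability that, among these points, the set $S_1$ is retained with responses $y_i$. Expand the factors $1-\tilde f(x_i)/\Lambda$ of the discarded points. The result is a sum of at most $2^r$ terms, with bounded coefficients, of the form

$$E\Big[\prod_{i\in S}\phi_b(x_i)\prod_{i\in S_1}\{1+y_iM(x_i)\}\Big],\qquad S\supset S_1 .$$

The second product is a polynomial of degree at most $r$ in $g_b$. Apply (A.9) to the points in $S$. The term for $\iota=1$ becomes the term for $\iota=0$, with $g_b(v_i)$ replaced by $g_b(v_i)+\delta\{z_i-m_{|S|}(v_i)\}$. By (A.8), switching the block changes the law by at most $C\sum\varkappa(v_i-v_j)^T$ in total variation, the sum being over pairs of distinct points in the block.

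Each pair lies in at most $2^d$ blocks. By (A.7), the total variation distance between the two mixtures is at most $C/n+Cn^2n^{-3}\to0$. An estimator within $n^{-t}$ of its target identifies $\iota$, so the theorem follows. ∎
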